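# Divergence and fourfold exponential lower bounds for saturation-based query answering in the guarded fragment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The procedure Q-Ans of Zheng and Schmidt answers Boolean conjunctive queries over guarded theories by resolution, and it introduces names for parts of resolvents as it goes. We show that, contrary to their termination theorem, it is not a decision procedure. It diverges on one guarded sentence and one four-atom query, under every ordering it permits and even if all redundant clauses are deleted. If names are placed below the input predicates, it diverges, for a suitable two-variable guarded sentence, on every constant-free and self-join-free query whose negation is an indecomposable chained-only clause. We also give a lower bound for positive instances. A fixed query is entailed by guarded theories of size $O(n^2)$, with constants and growing arities, for which every Q-Ans refutation contains a clause of length fourfold exponential in $n$. Naming subqueries instead restores termination, in doubly exponential time.

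## 1 Introduction

Deciding whether a theory $\Sigma$ and a dataset $D$ entail a *Boolean conjunctive query* (BCQ) $q$ is 2ExpTime-complete for the guarded fragment (GF) [3], and also for the loosely guarded and clique-guarded fragments (LGF, CGF) [2]. The algorithms behind these bounds are not designed for theorem provers. Zheng and Schmidt [12] proposed a procedure that is, called **Q-Ans**. It saturates the clausal form of $\Sigma\cup D\cup\{\lnot q\}$. Their query rewriting method then translates a saturation of $\Sigma\cup\{\lnot q\}$ back into a formula.

Resolving on a cyclic query can lead out of the intended clausal class. Q-Ans therefore replaces what is left of the side premises, the *remainder*, by a fresh predicate symbol, its *name*. Termination is claimed on the grounds that names are reused and that there are finitely many remainders [12, Lemma 50, Theorems 51 and 52]. No complexity bound is given.

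We ask how good a bound is possible for this procedure. The difficulty is that a remainder may contain earlier names, and we show that no ordering or strategy prevents this. Write $\exp_1(n)=2^n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. Our results are the following.

- **Divergence under every ordering** (Theorem 5). On a fixed guarded sentence and a fixed BCQ, no run of Q-Ans stops, whatever redundant clauses it deletes. The three statements of [12] just cited are thus false, and on this input the rewriting method has no saturation to translate.
- **Divergence on cyclic query shapes** (Theorem 7). Suppose names are smaller than the input predicates. Take any constant-free, self-join-free query whose negation is an indecomposable chained-only clause, for example a triangle. Then Q-Ans diverges on it for some two-variable guarded sentence.
- **Lower bounds for refutations** (Theorem 11). A fixed BCQ is entailed by guarded theories of size $O(n)$ and bounded arity that need $\exp_2(n)$ names. It is also entailed by guarded theories of size $O(n^2)$ that need $\exp_4(n)$ names. Both bounds hold for every permitted ordering and every strategy.
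- **The cause** (Theorem 12). If names are attached to subqueries instead of remainders, exponentially many suffice, and saturation decides the problem in doubly exponential time.

The last result uses a known idea and serves to locate the fault. Our examples do not affect the decision procedure for loosely guarded clauses [12, Theorem 31].

Section 2 recalls the procedure. Sections 3 and 4 prove the divergence results, Section 5 the lower bounds, and Section 6 the repair. Sections 7 and 8 cover earlier work and open questions.

## 2 Basic notions and the questions of interest

### Clauses and orderings

We use the terminology of [12]. Constants are allowed, equality is not. We identify variants and merge duplicate literals at once. A literal or clause is *flat* if it contains no compound term.

A *loosely guarded* (LG) clause has no nested compound terms, and its compound terms all have the same argument sequence, which contains all its variables. In addition, any two of its variables, equal or not, occur together in a flat negative literal. A *guard* is a flat negative literal containing all the variables.

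A *query clause* is a flat negative clause. A literal in it is a *surface literal* if its variable set is maximal under inclusion. A variable is *chained* if it occurs in two surface literals with different variable sets. An *indecomposable chained-only query clause* (ICQ clause) is a non-ground query clause that has only chained variables and cannot be split into variable-disjoint parts.

A *permitted ordering* $\succ$ is a lexicographic path ordering, with arguments compared from left to right. Its precedence is total and puts function symbols above constants and constants above predicate symbols. Unless we say otherwise, a new name may be inserted anywhere among the predicate symbols. Literals are compared by their atoms first, and clauses as multisets. The definition of the path ordering gives:

> **(O)** If an atom $A$ has a compound argument that is larger than every argument of an atom $A'$, then $A\succ A'$.

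### The Q-Ans procedure

The inference rules are positive factoring and *top-variable resolution* (**T-Res**). A side premise is a ground clause, or a non-flat clause without negative compound-term literals. It is resolved on a strictly maximal positive literal. A main premise that is ground, or has a negative compound-term literal, takes part in ordinary binary resolution.

A non-ground flat clause is used only as a main premise. Each of its negative literals needs a *partner*, the maximal literal of a side premise, and all these pairs must have a simultaneous most general unifier $\sigma'$. The *top variables* are the variables $x$ of the negative literals for which $x\sigma'$ is deepest. Only the *top-variable literals*, those containing a top variable, are resolved, using their own most general unifier $\sigma$.

If the main premise is an ICQ clause, the rule **T-Trans** replaces the resolvent. Group the top-variable literals into *closed subclauses*, the connected components under sharing a top variable. The *remainder* $D_i$ of the $i$-th group is the disjunction of the unresolved literals of its side premises, under $\sigma$. Let $\bar x_i$ list its variables, and let $Q_0$ consist of the unresolved query literals. The conclusions are
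$$P_i(\bar x_i)\lor D_i\quad(1\le i\le r),\qquad Q_0\sigma\lor\lnot P_1(\bar x_1)\lor\dots\lor\lnot P_r(\bar x_r).$$
Here $P_i$ is the *name* of $D_i$. It is fresh when $D_i$ first appears and is reused afterwards. In particular, a name never occurs in its own remainder. As in [12, Section 6], T-Trans is applied whichever premise was picked last (see the end of Section 5).

Input query clauses, and those produced by T-Trans, also pass through a separation procedure **Q-Sep**. It does not change ICQ clauses or indecomposable query clauses with a guard, so it has no effect in our examples.

A *run* performs these inferences in any order. It may delete tautologies, subsumed clauses and *redundant* clauses. A clause is redundant if each of its ground instances follows from smaller ground instances of the clauses present [1]. The run answers 'Yes' when it derives $\bot$. It answers 'No' when all inferences among the undeleted clauses have been performed.

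**Question 1.** *Is there a permitted ordering, together with a strategy, under which Q-Ans always stops?*

**Question 2.** *When $\Sigma\cup D\models q$, how small can the best Q-Ans refutation be?*

### Two tools

Let $M$ be a finite set of clauses whose arguments are constants, $x$, or the terms $t_i=f_i(x)$ for $1\le i\le k$. Suppose $M$ contains the unit $R(x,t_1,\dots,t_k)$. Replacing each $t_i$ by $y_i$ in the other clauses gives a set $M'$ and a guarded sentence
$$\varphi[M]=\forall x\,\bigl(G(x)\to\exists\bar y\,(R(x,\bar y)\land\textstyle\bigwedge M')\bigr).$$
The clausification of [12] turns $\varphi[M]$ into a propositional unit $p$ and the clauses
$$\langle C\rangle:=C\lor\lnot p\lor\lnot G(x)\qquad(C\in M).$$
We use the notation $\langle C\rangle$ for derived clauses too.

The second tool shows that a clause cannot be deleted.

**Definition 1.** Let $C$ belong to a clausal set $U$. A *witness* for $C$ is a Herbrand interpretation in which $C$ has exactly one false ground instance, and every false ground instance of another clause of $U$ is larger.

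**Lemma 2.** *Suppose a run answers 'No', and let $U$ consist of its input clauses and all clauses it produced. If all premises of an inference belong to $U$ and have witnesses, then its conclusions belong to $U$.*

*Proof.* Let $C\theta$ be the false instance of $C$ in a witness. All smaller instances of clauses of $U$ are true, so $C$ is neither a tautology nor redundant. Another clause subsuming $C$ would have a false instance no larger than $C\theta$. Hence no premise is ever deleted, and the inference is performed before the run stops. ∎

## 3 Divergence under every ordering

Let $0$ and $1$ be constants and put $E_c=B(x,t_1,t_2,c)$ for $c\in\{0,1\}$. The set $M_1$ consists of the following clauses, for all $c$ and $\{i,j\}=\{1,2\}$:
$$R(x,t_1,t_2),\qquad G(t_i),\qquad L(t_i,t_i,t_j),\tag{1}$$
$$B(t_i,t_i,t_j,c)\lor E_c,\tag{2}$$
$$E_0\lor E_1.\tag{3}$$
Let $q_1$ be the BCQ whose negation is
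$$Q_1=\lnot B(u,y_1,y_2,z)\lor\lnot R(v,y_1,y_2)\lor\lnot L(u,v,w)\lor\lnot B(u,u,w,z).$$
All four literals are surface literals, and each variable occurs in at least two of them. So $Q_1$ is an ICQ clause.

Fix a permitted ordering, and choose $\{\alpha,\beta\}=\{1,2\}$ with $f_\alpha\prec f_\beta$. Then
$$B(t_\beta,t_\beta,t_\alpha,c)\succ B(t_\alpha,t_\alpha,t_\beta,c)\succ E_{c'}\succ P(t_\alpha)\succ P'(x)\tag{4}$$
for all $c,c'$ and all names $P,P'$. The first two comparisons are lexicographic. The last two follow from (O), wherever the names lie in the precedence.

Each name will have a *type* $c\in\{0,1\}$. An *atom of type $c$* is $E_c$, or one of $P(x),P(t_1),P(t_2)$ with $P$ of type $c$. A *pair clause* is a clause $\langle X_0\lor X_1\rangle$ with $X_c$ of type $c$. For a name $P$ of type $c$, put
$$K_P=\lnot P(x)\lor\lnot L(x,x,w)\lor\lnot B(x,x,w,c).$$

We first list all possible inferences.

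**Lemma 3.** *Every clause derived from $\varphi[M_1]$ and $Q_1$ is a pair clause or some $K_P$. The inferences are exactly the following. Side premises from (1), (2) and $p$ are not shown.*

(a) *From $Q_1$ and $\langle E_c\lor X\rangle$ with $E_c$ maximal, derive $\langle P(x)\lor X\rangle$ and $K_P$. Here $P$ is the name of $\langle X\rangle$ and has type $c$.*

(b) *From $K_P$, with $P$ of type $c$, and $\langle P(t_i)\lor X\rangle$ with $P(t_i)$ maximal, derive $\langle E_c\lor X\rangle$.*

(c) *From $\langle P(x)\lor P'(x)\rangle$, derive $\langle P(t_i)\lor P'(t_i)\rangle$.*

*Steps (b) and (c) for $i=\alpha$, and step (a), are possible without the clauses (2) for $i=\beta$.*

*Proof.* We use induction on the run. No clause has two unifiable positive literals, so factoring never applies. The possible main premises are $Q_1$, the $K_P$ and the flat pair clauses.

Take $Q_1$. The partner of the $R$-literal forces $y_1=f_1(v)$ and $y_2=f_2(v)$. The partner of the $L$-literal forces $u=v=f_i(x')$ and $w=f_j(x')$, where either choice of $i$ is possible. By the occurs check, the partner of $B(u,u,w,z)$ must be $B(t_i,t_i,t_j,c)$ for some $c$, and the partner of $B(u,y_1,y_2,z)$ must be $E_c$. By (4), $E_c$ is not maximal in (2), so it comes from a pair clause.

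The top variables are $y_1$ and $y_2$. The first two literals form the only closed subclause, and the resolvent is
$$\langle X\rangle\lor\lnot L(x,x,w)\lor\lnot B(x,x,w,c).$$
T-Trans gives (a). Since $X$ has type $1-c$, the remainder determines the type of its name.

For $K_P$, the partners are $P(t_i)$, $L(t_i,t_i,t_j)$ and $B(t_i,t_i,t_j,c)$, and both variables are top variables. As $K_P$ is not an ICQ clause, we obtain (b). For a flat pair clause, the partners are $p$ and $G(t_i)$, which gives (c). ∎

Define a Herbrand interpretation $I_1$ as follows. The true atoms are $p$, all atoms of $G$ and of the names, and all instances of $R(x,t_1,t_2)$, $L(t_i,t_i,t_j)$, $E_0$ and $E_1$. No atom $B(s,s,s',s'')$ is true. So $I_1$ satisfies the input and all the clauses of Lemma 3.

**Lemma 4.** *Among the clauses of any run, the following have witnesses: $p$, $Q_1$, the $K_P$, the clauses (1), the clauses (2) with $i=\alpha$, and all pair clauses without a literal $P(t_\beta)$.*

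*Proof.* In each case we modify $I_1$. Write $A^\circ$ for $A\{x\mapsto0\}$.

For $p$ or a clause (1) with positive atom $A$, make $A^\circ$ false. No other instance becomes false.

For (2) with $i=\alpha$, make $E_c^\circ$ false. The only other false instance is that of (2) with $i=\beta$. It is larger by (4).

For $\langle X_0\lor X_1\rangle$, make $X_0^\circ$ and $X_1^\circ$ false. Other false instances can arise in two ways. If $X_c=E_c$, then the clauses (2) for $c$ are false at $x=0$, and they are larger by (4). If the clause is $\langle P(t_\alpha)\lor P'(t_\alpha)\rangle$, then $\langle P(x)\lor P'(x)\rangle$ is false at $x=f_\alpha(0)$. That instance is larger because it has $\lnot G(f_\alpha(0))$ in place of $\lnot G(0)$.

For $K_P$ with $P$ of type $c$, make $L(0,0,0)$ and $B(0,0,0,c)$ true. Make $P'(0)$ false for every other name $P'$ of type $c$. Each pair clause remains true through its atom of type $1-c$. The false instances are $K_P$ at $x=w=0$ and one instance of $Q_1$. The latter contains compound terms, so it is larger by (O).

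For $Q_1$, do the same with $c=0$, but make $P'(0)$ false for all names of type $0$. Only that instance of $Q_1$ is false. ∎

We can now answer Question 1.

**Theorem 5.** *Under every permitted ordering, no run of Q-Ans on $\varphi[M_1]$ and $q_1$ stops.*

*Proof.* The interpretation $I_1$ rules out the answer 'Yes'. Suppose a run answers 'No', and let $U$ be its finite set of clauses. Define the *rank* of a name as one more than the largest rank of a name in its remainder, or $1$ if there is none.

By Lemmas 2 and 4, two steps (a) starting from (3) put a flat pair clause into $U$. Let $\langle P(x)\lor P'(x)\rangle\in U$ be any flat pair clause, with $P\succ P'$ and $P$ of type $c$. The clauses $K_P$ and $K_{P'}$ were produced together with these names. By (4) and Lemma 3, the following steps are possible:
$$\begin{aligned}\langle P(x)\lor P'(x)\rangle&\overset{(c)}{\Longrightarrow}\langle P(t_\alpha)\lor P'(t_\alpha)\rangle\overset{(b)}{\Longrightarrow}\langle E_c\lor P'(t_\alpha)\rangle\overset{(a)}{\Longrightarrow}\langle N(x)\lor P'(t_\alpha)\rangle\\&\overset{(b)}{\Longrightarrow}\langle N(x)\lor E_{1-c}\rangle\overset{(a)}{\Longrightarrow}\langle N(x)\lor N'(x)\rangle.\end{aligned}$$
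All their premises have witnesses, so all these clauses belong to $U$.

The remainder of $N$ contains $P'$, and that of $N'$ contains $N$. So both new names have larger rank than $P'$. The smaller of the two ranks in a flat pair clause of $U$ can therefore always be increased. This contradicts the finiteness of $U$. ∎

The proof of [12, Lemma 50] counts remainders over the signature of the derived clauses. That signature includes the names whose number is being bounded, and the cycle above exploits this circularity.

## 4 Divergence on queries without self-joins

The query $q_1$ was tailored to defeat every ordering. We now assume that **names are smaller than the predicate symbols of the input**, a convention like the one [12] imposes on the symbols introduced by Q-Sep. Under this assumption no tailoring is needed.

Let $Q$ be a constant-free ICQ clause in which no predicate symbol occurs twice. Join two surface literals if they share a variable. This graph is connected. Let $\lnot E$ be a leaf of a spanning tree. As all variables are chained, removing $\lnot E$ from $Q$ leaves an indecomposable clause that still contains all the variables.

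Choose a surface literal $\lnot A_0$ that shares a variable with $E$ and has a different variable set $X$. Call an atom of $Q$ *inner* if its variables lie in $X$, and *outer* otherwise. Thus $E$ is outer and contains a variable of $X$.

Write $A[s,s']$ for $A$ with $s$ substituted for the variables in $X$ and $s'$ for the others. Let $t=f(x)$, and let $G$ and $R$ be new symbols. The set $M_Q$ consists of
$$R(x,t),\qquad G(t),\qquad A[x,t]\quad\text{for outer }A\ne E,\tag{5}$$
$$A[t,t]\lor\lnot E[x,x]\quad\text{for inner }A,\tag{6}$$
$$E[t,t]\lor E[x,t],\tag{7}$$
$$E[x,t]\lor\lnot E[x,x].\tag{8}$$
In (6)–(8) the first literal is maximal.

Let $P_0$, $P_{k+1}$ and $P_*$ be the names of $\langle\lnot E[x,x]\rangle$, $\langle P_k(t)\rangle$ and $\lnot p\lor\lnot G(x)$, respectively. Put
$$F_k=\langle P_k(x)\lor\lnot E[x,x]\rangle,\qquad S_k=\langle E[x,t]\lor P_k(t)\rangle,\qquad T_k=\langle P_k(t)\lor P_{k+1}(x)\rangle.$$

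**Lemma 6.** *The clauses derivable from $\varphi[M_Q]$ and $Q$ are the $F_k$, $S_k$ and $T_k$, guarded query clauses $K_k$ for $k\ge0$, and possibly $\langle P_*(x)\rangle$ and $\langle P_*(t)\rangle$. Within any run, each input or derived clause has a witness.*

*Proof.* Take $Q$ as main premise. Each literal other than $\lnot E$ has only one possible partner. The partner of $\lnot A_0$ maps all of $X$ to one term $s$. Since $Q$ without $\lnot E$ is connected and contains all variables, the partners from (5) map every other variable to $f(s)$. So the partner of $\lnot E$ must be $E[x,t]$, and the top-variable literals are the outer ones.

The closed subclause containing $\lnot E$ gets the name $P_0$ if the side premise is (8), and $P_{k+1}$ if it is $S_k$. The literal $E[x,t]$ is maximal in $S_k$ by our assumption on the precedence. Any other closed subclause gets the name $P_*$.

This produces $F_0$ or $T_k$, respectively, and possibly $\langle P_*(x)\rangle$. It also produces a query clause $K_0$ or $K_{k+1}$. The clause $K_k$ consists of the inner literals with some variables identified, one literal $\lnot P_k(\cdot)$, and possibly literals $\lnot P_*(\cdot)$. Every closed subclause meets $X$, so the instance of $\lnot A_0$ is a guard of $K_k$.

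The other main premises each have one choice of partners.

- The clause $\langle P_*(x)\rangle$ yields $\langle P_*(t)\rangle$.
- The clause $F_k$, with (7), yields $S_k$.
- The clause $K_k$, with $T_k$, (6) and if needed $\langle P_*(t)\rangle$, yields $F_{k+1}$.

Factoring never applies, so the list is complete.

For the witnesses, take a constant $a$ and put $b=f(a)$. Let $I_Q$ make true exactly $p$, all atoms of $G$ and of the names, and all instances of $R(x,t)$ and of $A[x,t]$ for outer $A$, including $E$. It satisfies all the clauses. Each row below modifies $I_Q$ so that the given clause is false exactly when its variables equal $a$. In the last row, this means the variables in $X$, the others being $b$.

| Clause | Made true | Made false | Other false instances |
|---|---|---|---|
| $p$, (5), $\langle P_*(x)\rangle$ | | its positive atom at $a$ | none |
| $\langle P_*(t)\rangle$ | | $P_*(b)$ | $\langle P_*(x)\rangle$ at $b$ |
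| (6) for $A$ | $E[a,a]$; inner $A'[b,b]$ for $A'\ne A$ | | none |
| (7) | | $E[a,b]$ | none |
| (8) | $E[a,a]$; all inner $A[b,b]$ | $E[a,b]$; all $P_j(b)$ | (7) and the $S_j$ at $a$; $Q$ with $X\mapsto b$ |
| $F_k$ | $E[a,a]$ | $P_k(a)$ | (6) at $a$ |
| $S_k$ | | $E[a,b]$, $P_k(b)$ | (7) at $a$ |
| $T_k$ | | $P_k(b)$, $P_{k+1}(a)$ | none |
| $K_k$ | all inner $A[a,a]$ | $P_j(a)$ for $j\ne k$ | $Q$ with $X\mapsto a$ |
| $Q$ | all inner $A[a,a]$ | all $P_j(a)$ | none |

Here $j$ ranges over the natural numbers. In the row for $S_k$, the other false instance is larger because $E[b,b]\succ P_k(b)$. In the remaining rows it is larger by (O), after cancelling common literals. ∎

**Theorem 7.** *Let $q$ be a constant-free BCQ without repeated predicate symbols whose negation $Q$ is an ICQ clause. Under every permitted ordering that puts names below the input predicates, no run of Q-Ans on $q$ and the two-variable guarded sentence $\varphi[M_Q]$ stops.*

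*Proof.* The interpretation $I_Q$ rules out 'Yes'. By Lemmas 2 and 6, a run answering 'No' would have produced $F_0,S_0,T_0,F_1,S_1,T_1,\dots$. The names $P_k$ have increasing ranks, so these are infinitely many clauses. ∎

The theorem covers every cycle of length at least three with distinct binary predicates. For the triangle, $Q$ is itself an LG clause. So T-Res without T-Trans would have decided that input.

## 5 Lower bounds for refutations

A run that diverges on negative instances might still find short refutations of positive ones. We show that this fails too.

The reason is that different names for the same subquery can never be merged. We force a flat clause with $m$ names to be copied to several child terms. Removing one name at the smallest child then requires a pass through $m$ names at a larger one. Each step leaves a new name at the parent, so $m$ names become $m^2$.

### The construction

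Put $E=B(x,t_1,t_2,t_3)$ and $E'=B(x,t_2,t_1,t_3)$. The set $M_3$ consists of
$$R(x,t_1,t_2,t_3),\quad R(x,t_2,t_1,t_3),\quad G(t_i),\quad L(t_i,t_i),\quad S(x,t_i)\qquad(i=1,2,3),\tag{9}$$
$$B(t_1,t_1,t_2,t_3)\lor E,\tag{10}$$
$$E\lor E'\lor\lnot Z(x).\tag{11}$$
The data are $D_3=\{G(a),L(a,a),B(a,a,a,a)\}$. The query $q_3$ is the negation of the ICQ clause
$$Q_3=\lnot B(u_1,u_1,u_2,u_3)\lor\bigvee_{i=1}^{3}\bigl(\lnot B(u_i,\bar y_i)\lor\lnot R(v_i,\bar y_i)\lor\lnot L(u_i,v_i)\bigr),$$
where the $\bar y_i$ are disjoint triples of variables.

A *clock* $\Delta$ is a finite set of ground atoms and of function-free rules $\forall\bar x(A_1\land\dots\land A_k\to A)$ in which $A_1$ contains all the variables. Such a rule can be written as a guarded sentence. Its clausal form consists of the rule, with one extra negative propositional literal, and a propositional unit.

We require that a clock does not mention $G,R,L,B$, and that it respects two sorts of argument position. *Bit positions* hold bit variables, $0$ or $1$. *Node positions* hold node variables in rules and $a$ in ground atoms. All positions of the predicates of $M_3$, and of the names, are node positions.

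A *node* is a term built from $a$ and $f_1,f_2,f_3$. Let $H$ be the least Herbrand model of the clausal form of $\Delta$, the clauses (9), and $p$, $G(a)$, $L(a,a)$. The clock has *length* $\ell$ if $Z(s)$ holds in $H$ for all nodes $s$ of depth $\ell$ and for no node of smaller depth. Fix such a clock, and put $\Sigma=\{\varphi[M_3]\}\cup\Delta$.

**Lemma 8.** $\Sigma\cup D_3\models q_3$.

*Proof.* Suppose the input clauses, including $Q_3$, have a model. It satisfies all atoms true in $H$. We show by downward induction that $E\lor E'$ holds at each node $s$ of depth at most $\ell$.

At depth $\ell$ this follows from (11). At a smaller depth, $E\lor E'$ holds at the three children of $s$. With (9) and $Q_3$, this makes $B(t_1,t_1,t_2,t_3)$ false at $s$. So $E$ holds at $s$ by (10).

Thus $E\lor E'$ holds at $a$. With (9) and $D_3$, this falsifies $Q_3$ at $u_i=v_i=a$. ∎

### The possible inferences

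A literal is *plain* if its predicate is neither $B$ nor a name. A *unary clause* is a clause $\langle C\rangle$ whose node positions hold $x,t_1,t_2,t_3$ and whose bit positions hold $0,1$.

**Lemma 9.** *Every derived clause is a unary clause, a flat ground clause, or a clause*
$$K=\lnot B(x_1,x_1,x_2,x_3)\lor\bigvee_{i=1}^3\bigl(\lnot L(x_i,x_i)\lor\lnot P_i(x_i)\bigr)$$
*with names $P_i$. In derived unary and ground clauses the negative literals are flat and plain, and the only positive literals over $B,R,L$ are $E$ and $E'$. Each inference is of one of four kinds.*

(N) *The main premise is $Q_3$. The conclusions are a clause $K$ and three clauses $\langle P(x)\lor C\rangle$. Each of the three comes from a side premise $\langle E\lor C\rangle$ or $\langle E'\lor C\rangle$, and $P$ is the name of $\langle C\rangle$.*

(E) *The main premise is a clause $K$. The side premises include unary clauses $\langle P_i(t_i)\lor C_i\rangle$ with $P_i(t_i)$ maximal, for $i=1,2,3$. The conclusion is $\langle E\lor C_1\lor C_2\lor C_3\rangle$.*

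(L) *The main premise is a clock rule or a flat unary clause. The side premises of the resolved literals are unary, and $\sigma$ maps their variables to $x$. The conclusion is unary.*

(G) *All side premises are flat and ground, and so is the conclusion.*

*Proof.* We use induction on the run. Distinct literals of a unary clause are not unifiable, so factoring yields nothing new.

Take $Q_3$ as main premise. The partners of the $L$-literals force $u_i=v_i$. Those of the $R$-literals make $\bar y_i$ a permutation of $f_1(v_i),f_2(v_i),f_3(v_i)$. So the partner of $B(u_i,\bar y_i)$ is $E$ or $E'$.

The partner of $B(u_1,u_1,u_2,u_3)$ is $B(t_1,t_1,t_2,t_3)$ or $B(a,a,a,a)$. In both cases the $u_i$ have equal depth, so the top variables are those in the $\bar y_i$. There are three closed subclauses, and T-Trans gives (N).

For a clause $K$, the same two partners are possible for the $B$-literal. They give (E) and (G), respectively. A flat ground main premise gives (G).

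Finally, let the main premise be a clock rule or a flat unary clause. It has a guard. If all side premises are ground, we have (G).

Otherwise some variable is mapped to a compound term, and the top-variable literals all have non-ground partners. In such a partner, with variable $x'$, a top variable must face a term $f_i(x')$. If it faced $x'$, the variable facing the partner's compound term would be deeper.

Each top-variable literal shares a top variable with the guard, so $\sigma$ identifies the variables of all these partners with one variable $x$. No constant occurs in a node position of these clauses, so $x$ is not instantiated. The guard then shows that $\sigma$ maps top variables to terms $t_i$ and the other variables to $x$, $0$ or $1$. This is (L), and the unresolved negative literals stay flat. ∎

### Counting names

Choose $\{\alpha,\beta,\gamma\}=\{1,2,3\}$ with $f_\alpha\prec f_\beta\prec f_\gamma$. For a unary clause, let $n_0$ count its literals of the form $P(x)$, $E$ or $E'$. Let $n_i$ count its literals of the form $P(t_i)$. Here $P$ ranges over names.

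The clause is *active at* a node $s$ if all its plain literals are false in $H$ under $x\mapsto s$. Put
$$\mu_d=\exp_2(\max(\ell-d,0)).$$
Then $\mu_d\le\mu_{d+1}^2$ for all $d$, and $\mu_d=2$ for $d\ge\ell$.

**Lemma 10.** *Let a unary clause of a run, other than (10), be active at a node of depth $d$. With $m=\mu_{d+1}$, it satisfies at least one of*
$$\text{(i)}\ \ n_0+n_\beta+m\,n_\alpha\ge\mu_d,\qquad\text{(ii)}\ \ n_\beta\ge m,\qquad\text{(iii)}\ \ n_\gamma\ge1.$$
*In particular, if it is flat, it contains at least $\mu_d$ names.*

*Proof.* We use induction on the run, for all nodes at once. The three conditions are preserved by adding literals.

The clauses (9) are never active. If (11) is active, then $d\ge\ell$, and $n_0=2=\mu_d$. Now let the conclusion of an inference be active at a node $s$ of depth $d$.

*Case (N).* The side premise has the same plain literals as the conclusion. It is not (10), where $E$ is not maximal. The step replaces $E$ or $E'$ by $P(x)$, and $P$ does not occur in its own remainder. So all the counts are unchanged.

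*Case (L).* The resolved atoms are plain. If one of them is false at $s$, then its side premise is active at $s$. The conclusion contains all non-plain literals of that premise and inherits its condition.

Otherwise all plain literals of the main premise are false under $\sigma$ followed by $x\mapsto s$. Since $H$ satisfies the clock, the main premise is a flat unary clause. Its variable is mapped to some $t_j$, and it is active at $f_j(s)$. By induction it contains at least $m$ names, so the conclusion has $n_j\ge m$. This gives (i), (ii) or (iii) according as $j$ is $\alpha$, $\beta$ or $\gamma$. For (i) we use $m^2\ge\mu_d$.

*Case (E).* The side premises $\langle P_i(t_i)\lor C_i\rangle$ are active at $s$. By (O) and maximality, the premise for $\alpha$ contains neither $t_\beta$ nor $t_\gamma$. So it satisfies (i), with $n_\beta=0$. Likewise the premise for $\beta$ does not contain $t_\gamma$, so it satisfies (i) or (ii). Neither premise contains $E$.

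Suppose the premise for $\beta$ satisfies (i). Relative to it, the conclusion loses one literal $P_\beta(t_\beta)$ and gains $E$. So the conclusion satisfies (i).

Suppose it satisfies (ii). Then three disjoint sets of literals contribute to the left side of (i) for the conclusion:

- $C_\alpha$ contributes at least $\mu_d-m$;
- the literals $P(t_\beta)$ of $C_\beta$ contribute at least $m-1$;
- $E$ contributes $1$.

Again (i) holds. ∎

The next theorem answers Question 2.

**Theorem 11.** *For every $n\ge1$, there are two finite sets of guarded sentences and ground atoms that entail the fixed BCQ $q_3$ and have the following properties under every permitted ordering.*

1. *The first has $O(n)$ symbols and arities at most four. No run of Q-Ans answers 'Yes' before producing a clause with at least $\exp_2(n)$ distinct names.*
2. *The second has $O(n^2)$ symbols, three constants and arities $O(n)$. No run answers 'Yes' before producing a clause with at least $\exp_4(n)$ distinct names.*

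*Proof.* We first show that, for a clock of length $\ell$, every refutation of the input contains a flat unary clause active at $a$.

Suppose no such clause has been produced. We claim that every ground clause of the run, except $B(a,a,a,a)$, has a plain literal true in $H$. This holds for the input, and only inferences (G) produce ground clauses.

If the main premise is a clause $K$, the side premise for $\lnot P_1(x_1)$ passes a true plain literal to the conclusion. Otherwise the main premise is a clock rule, a flat unary clause instantiated at $a$, or a ground clause. In each case its instance has a true plain literal, and so has every side premise. Only plain atoms are resolved, so the conclusion has one too. This proves the claim, and hence $\bot$ has not been derived.

By Lemma 10, a flat unary clause active at $a$ has at least $\mu_0=\exp_2(\ell)$ names. By Lemma 8, it remains to supply the clocks.

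For 1, take $Z_0(a)$ and the rules $S(x,y)\land Z_i(x)\to Z_{i+1}(y)$ for $i<n$, with $Z_n=Z$. This clock has length $n$.

For 2, we use a binary counter whose $2^n$ digits are addressed by $n$-tuples of bits. For $1\le j\le n$, define the $n$-tuples
$$\lambda_j=(z_1,\dots,z_{j-1},0,1,\dots,1),\qquad\lambda_j^+=(z_1,\dots,z_{j-1},1,0,\dots,0).$$
Their instances are the pairs of consecutive addresses. The clock consists of $I(a,\bar0)$ and the following rules, for all $j$ and $c,v\in\{0,1\}$:
$$\begin{gathered}I(x,\lambda_j)\to I(x,\lambda_j^+),\qquad I(x,\bar z)\to V_0(x,\bar z),\qquad S(x,y)\to W_1(x,y,\bar0),\\ W_c(x,y,\bar z)\land V_v(x,\bar z)\to V_{c\oplus v}(y,\bar z),\\ W_c(x,y,\lambda_j)\land V_v(x,\lambda_j)\to W_{c\cdot v}(x,y,\lambda_j^+),\\ W_1(x,y,\bar1)\land V_1(x,\bar1)\to Z(y).\end{gathered}$$
The $W$-atoms hold the carries. By induction on $d$, the $V$-atoms of $H$ at a node of depth $d$ spell $d$ modulo $\exp_2(n)$. The atom $Z$ marks overflow. So the length is $\exp_2(n)$, and $\exp_2(\ell)=\exp_4(n)$. ∎

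The first family is easy for unrestricted resolution. Up to renaming the $Z_i$, one fixed derivation leads from $\langle E\lor E'\lor\lnot Z_{i+1}(x)\rangle$ to a clause subsuming $\langle E\lor E'\lor\lnot Z_i(x)\rangle$. So there are refutations with $O(n)$ steps.

The construction also settles how Algorithm 3 of [12] must be read. Its pseudocode calls T-Trans only when the ICQ clause is the given clause. Keeping later resolvents of that clause unrenamed would leave the class on which the procedure is defined.

Omitting those resolvents would lose completeness. When $Q_3$ is the given clause, only (11) can supply $E$ or $E'$. The resulting unary clause can again be used only with $Q_3$. So no flat unary clause ever contains a name, and no refutation is found.

## 6 Restoring termination

All three constructions give many names to a single subquery. We now attach the name to the subquery itself.

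The procedure **Q-Ans\*** omits Q-Sep and T-Trans, and deletes only tautologies and variants. Its *goal clauses* are the non-ground input query clauses and the non-ground clauses $Q'$ produced below.

Consider a T-Res inference on a goal clause $Q$ in which some side premise is not flat. Let $T_1,\dots,T_r$ be the closed subclauses, and $Q_0$ the remaining literals of $Q$. Let $\bar z_i$ list the non-top variables of $T_i$, and let $D_i$ be its remainder. The conclusions are
$$P_i(\bar z_i)\sigma\lor D_i\quad(1\le i\le r),\qquad Q'=Q_0\lor\lnot P_1(\bar z_1)\lor\dots\lor\lnot P_r(\bar z_r),$$
where **the symbol $P_i$ depends only on $T_i$ and $\bar z_i$**. All other inferences keep their ordinary conclusions.

We use four facts from [12], none of which involves T-Trans.

- Clausification reduces BCQ entailment for GF, LGF and CGF to the unsatisfiability of LG clauses and query clauses (Theorem 8 there).
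- Inferences among LG clauses give LG clauses with no more variables than the widest premise (Lemmas 28–30 there).
- For a flat main premise and LG side premises, top variables face constants or compound terms. Moreover, $\sigma$ maps all other variables of the premises to variables or constants (Lemma 24 and Corollary 25 there).
- Ordered resolution on all selected literals, with factoring, is complete up to redundancy [1]. A T-Res resolvent makes the corresponding inference on all selected literals redundant (Theorem 9 and Lemmas 10–11 there).

**Theorem 12.** *Q-Ans\* decides entailment of unions of BCQs for GF, LGF and CGF in doubly exponential time. During saturation it introduces at most $k(k+1)^k$ names for each input BCQ with $k$ variables.*

*Proof.* *Soundness.* Interpret $P_i(\bar z_i)$ as the conjunction of the atoms of $T_i$, with the top variables existentially quantified. Then $Q'$ is equivalent to $Q$, and $P_i(\bar z_i)\sigma\lor D_i$ follows from the side premises.

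*Termination.* The clause $Q'$ is determined by $Q$ and its set of top variables, and it does not contain those variables. So a goal clause is determined by an input query clause and a sequence of disjoint non-empty sets of its variables. There are at most $(k+1)^k$ such sequences. Each contributes at most $k$ names, of arity at most $k$.

Side premises whose partners share a top variable have their compound terms unified. So under $\sigma$ all side premises for $T_i$ have the same argument sequence in their compound terms, and hence the same variables. These include the variables of $\bar z_i\sigma$. It follows that $P_i(\bar z_i)\sigma\lor D_i$ is an LG clause no wider than any of these premises. If all side premises of a goal clause are flat, they are ground, and so is the resolvent.

Thus every derived clause other than a goal clause is an LG clause no wider than the input. There are exponentially many possible literals and doubly exponentially many such clauses. An inference has at most exponentially many premises, so saturation takes doubly exponential time.

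*Completeness.* Take a ground instance, with substitution $\theta$, of the inference that resolves all literals of $Q$. The corresponding instances of the new conclusions entail the instance of the T-Res resolvent. Together with the side premises, they therefore entail the conclusion of the full inference.

Each term in $\bar z_i\theta$ is a constant or a proper subterm of a compound term in $T_i\theta$. By (O), $P_i(\bar z_i)\theta$ is smaller than an atom of $T_i\theta$. By maximality, each literal of the instance of $D_i$ is smaller than a resolved atom. So these instances of the new conclusions are smaller than $Q\theta$, and the full inference is redundant.

The final set is therefore saturated up to redundancy. It contains $\bot$ if the input is unsatisfiable. ∎

## 7 Related work

**Resolution for guarded fragments.** The procedures of Ganzinger and de Nivelle [5] and of de Nivelle and de Rijke [8] work over a fixed signature, where bounds on term depth and clause width give termination. Zheng and Schmidt applied the top-variable technique to Horn query answering in [10]. The rule T-Trans, with the claim that it needs finitely many symbols, appears already in [11]. Our theorems concern the formulation in [12]. We know of no earlier counterexample to its termination and no earlier lower bound specific to it.

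**Naming during saturation.** New symbols for subclauses, and their reuse, are familiar from splitting without backtracking [7, 9]. There the names are propositional and stand for variable-disjoint components. The names of T-Trans take arguments. So they can be instantiated with Skolem terms and enter later remainders, which is what our examples use.

**Query answering.** The doubly exponential bound in Theorem 12 is known [2, 3]. Predicates for the parts of a query that are matched among anonymous elements are also standard; see, for example, the translations of Bienvenu, ten Cate, Lutz and Wolter [4]. Section 6 adapts that idea to top-variable resolution. Doubly exponential counters in guarded logic go back to Grädel [6].

## 8 Conclusion and Discussion

No choice of permitted ordering, strategy or redundant-clause deletion makes Q-Ans a decision procedure. On positive instances, its refutations can be forced to have size $\exp_4(\Omega(\sqrt N))$ for inputs with $N$ symbols, although the problem is in 2ExpTime. Both effects come from naming remainders, and both disappear when subqueries are named instead.

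We leave two questions open. First, we have proved no upper bound on shortest Q-Ans refutations, so we do not know whether four exponentials is the worst case. Second, all our examples use disjunction, and they do not settle the behaviour of Q-Ans on Horn theories.
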